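# Global Bethe Marginals to High Precision after a Small Uniform Shift of the Field

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of marginals at the global minimum of the Bethe free energy of an attractive binary pairwise model with arbitrary fields. Korč, Kolmogorov and Lampert showed that this function is submodular, so its restriction to a mesh can be minimized by graph cuts. The resulting approximation schemes take time exponential in the number of digits requested. We prove that the minimizer on a mesh lies, in every coordinate, between the exact global minimizers for two nearby fields. The mesh needed for this depends only on the couplings at a single node. This leads to a deterministic algorithm that, for any attractive model, shifts all fields by a common amount of at most $p$ and computes $b$ bits of every global Bethe marginal of the shifted model. Its running time is polynomial in $b$, $1/p$, the size of the graph and the magnitude of the weights. For bounded degrees and weights it is almost linear in the size of the graph. The same bounds hold for every prescribed shift in $[0,1]$ outside a set of measure $p$.

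## 1. Introduction

Let $(\mathcal V,\mathcal E)$ be a graph with $n$ nodes and $m$ edges. We consider the distribution proportional to $\exp\{-E(\boldsymbol s)\}$ on $\{0,1\}^n$, where

$$E(\boldsymbol s)=\sum_{i\in\mathcal V}\eta_is_i+\sum_{(i,j)\in\mathcal E}\eta_{ij}s_is_j. \tag{1}$$

The model is *attractive* if all $\eta_{ij}\le0$. The fields $\eta_i$ are unrestricted. The Bethe approximation poses two tasks:

- find the minimum of the Bethe free energy, which approximates the negative log partition function;
- find the minimizer, which approximates the marginals.

Belief propagation looks for stationary points (Yedidia et al., 2000) and can miss the global minimum.

Korč et al. (2012) proved that the Bethe free energy of an attractive model is submodular in the unary marginals. Weller & Jebara (2013; 2014) turned this into a fully polynomial approximation scheme for the first task. It leaves two difficulties. Obtaining $b$ bits requires a mesh with $2^{\Omega(b)}$ points. Also, the function is not convex, so a point of nearly optimal value can be far from the minimizer. Koehler (2019) obtained a running time polynomial in $b$, under the assumption that all fields have the same sign in the $\pm1$ parametrization.

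We address both difficulties for arbitrary fields, at the price of perturbing one scalar parameter. The size of the perturbation does not depend on the precision requested.

- We strengthen the submodularity theorem to an exact order relation between discrete and continuous global minimizers (theorem 2). For models that are not attractive, it gives intervals containing every continuous global minimizer (corollary 3).
- We use this relation to refine the mesh while keeping the number of labels small. The global Bethe marginals are then obtained in time polynomial in $b$, and almost linear in $m$ for bounded degrees and weights (theorem 4).

Section 2 collects the earlier results that we use. Section 3 states our results, section 4 compares them with previous guarantees, and section 5 lists open questions. The proofs are in the appendices.

## 2. Background

### 2.1. Bethe free energy

Let $d_i$ be the degree of node $i$ and $d=\max_id_i$. Isolated nodes can be handled separately, so we assume $d_i\ge1$. Put $\phi(z)=z\log z$ and $\phi_1(z)=\phi(z)+\phi(1-z)$. Following Welling & Teh (2001), we write the Bethe free energy as the continuous function $f=\sum_if_i+\sum_{(i,j)}f_{ij}$ on $[0,1]^n$, where

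$$f_i(\alpha_i)=\eta_i\alpha_i+(1-d_i)\phi_1(\alpha_i),$$

$$f_{ij}(\alpha_i,\alpha_j)=\min_\xi\big\{\eta_{ij}\xi+\phi(\xi)+\phi(\alpha_i-\xi)+\phi(\alpha_j-\xi)+\phi(1+\xi-\alpha_i-\alpha_j)\big\}.$$

The four arguments of $\phi$ must be nonnegative. At the optimal $\xi$ they form the pairwise marginal, whose correlation coefficient we denote by $\rho_{ij}$.

Let $\lambda(a)=\log\frac a{1-a}$, applied to vectors coordinatewise. We fix positive integers

$$R\ge\max_i\sum_j|\eta_{ij}|,\qquad L\ge R+\max_i|\eta_i|,\qquad \Lambda\ge1+\max_i\sum_j\sinh^2(\eta_{ij}/4),$$

where $j$ ranges over the neighbors of $i$. All three can be taken constant when degrees and weights are bounded.

For attractive models the following hold on $(0,1)^n$ (Weller & Jebara, 2014, sections 2 and 3):

$$\eta_i+\lambda(\alpha_i)-R\ \le\ \frac{\partial f}{\partial\alpha_i}\ \le\ \eta_i+\lambda(\alpha_i), \tag{2}$$

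$$\frac{\partial^2f}{\partial\alpha_i^2}=\frac1{\alpha_i(1-\alpha_i)}\Big(1+\sum_j\frac{\rho_{ij}^2}{1-\rho_{ij}^2}\Big). \tag{3}$$

A *shift* by $t$ replaces every $\eta_i$ with $\eta_i-t$. We write

$$f^t(\alpha)=f(\alpha)-t\sum_i\alpha_i,\qquad \mathcal X(t)=\arg\min_{[0,1]^n}f^t.$$

The integrated form of (2) extends to the closed cube by continuity. Hence every $x\in\mathcal X(t)$ is an interior point and satisfies

$$0\le\lambda(x_i)+\eta_i-t\le R. \tag{4}$$

### 2.2. Submodular functions

A function $g$ on a product of chains is *submodular* if $g(x\wedge y)+g(x\vee y)\le g(x)+g(y)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

**Theorem 1** (Korč et al., 2012, theorem 3). *If $\eta_{ij}\le0$ then $f_{ij}$ is submodular on $[0,1]^2$. If $\eta_{ij}\ge0$ then $-f_{ij}$ is submodular.*

For attractive models, minimizers therefore increase with the shift (Topkis, 1978):

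$$t<t',\quad x\in\mathcal X(t),\quad x'\in\mathcal X(t')\quad\Longrightarrow\quad x\le x'. \tag{5}$$

Indeed, $0\le f^t(x\wedge x')-f^t(x)+f^{t'}(x\vee x')-f^{t'}(x')\le-(t'-t)\sum_i(x_i-x_i')^+$.

### 2.3. Discrete minimization

A submodular pairwise energy reduces to a minimum cut in a graph whose size is quadratic in the number of labels (Ishikawa, 2003; Schlesinger & Flach, 2006). We also use the following deterministic algorithms.

- An integral maximum flow in a network with $M$ arcs and integer capacities at most $U$ can be found in time $M^{1+o(1)}\log(2U)$ (van den Brand et al., 2023).
- All row minima of a submodular $K\times K'$ matrix can be found with $O(K+K')$ evaluations and operations (Aggarwal et al., 1987).
- An integer-valued submodular function on a product of finite chains, given by an oracle, can be minimized in time polynomial in the total length of the chains and the bit length of its values (Schrijver, 2000, applied to a ring family).

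We assume that real parameters can be read to any precision in time polynomial in the number of digits, and that $R,L,\Lambda$ are given.

## 3. From discrete to exact marginals

### 3.1. An order relation between minimizers

We use the mesh $D_h=\{a\in(0,1):\lambda(a)\in h\mathbb Z\}$. An *$h$-box* $B$ is a product of $n$ closed intervals with endpoints in $D_h$, and we put $B_h=B\cap D_h^n$.

**Theorem 2.** *Let the model be attractive, let $B$ be an $h$-box, and let $y$ minimize $f^t$ over $B_h$. Then every $x\in\mathcal X(t')\cap B$ satisfies*

$$x\le y\ \ \text{if }\ t'\le t-\Lambda h,\qquad\qquad x\ge y\ \ \text{if }\ t'\ge t+\Lambda h.$$

Appendix A contains the proof. For $p\le1$, take $h=p/\Lambda$ and choose $B$ using (4). Then $O(\Lambda R/p)$ labels per node place every discrete marginal between the exact Bethe marginals at shifts $-p$ and $p$, however large the graph is. Conversely, the discrete minimizers at shifts $-p$ and $p$ enclose all of $\mathcal X(0)$.

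**Couplings of both signs.** For a general model, define

$$g(\alpha,\beta)=\sum_i\big[f_i(\alpha_i)+f_i(\beta_i)\big]+\sum_{\eta_{ij}\le0}\big[f_{ij}(\alpha_i,\alpha_j)+f_{ij}(\beta_i,\beta_j)\big]+\sum_{\eta_{ij}>0}\big[f_{ij}(\alpha_i,\beta_j)+f_{ij}(\beta_i,\alpha_j)\big]$$

and $g^t=g-t\sum_i(\alpha_i-\beta_i)$. This is the doubling that underlies roof duality (Kohli et al., 2008; see also Ruozzi & Jebara, 2014). In the variables $(\alpha,1-\beta)$ it is, up to a constant, the Bethe free energy of an attractive model with the same $R$ and $\Lambda$.

**Corollary 3.** *Take an $h$-box containing the minimizers of $g^{\Lambda h}$, as provided by (4). Let $(\alpha,\beta)$ minimize $g^{2\Lambda h}$ over its mesh points. Then every global minimizer $x$ of $f$ on $[0,1]^n$ satisfies $\beta\le x\le\alpha$.*

The intervals of Korč et al. (2012) contain some minimizer of the discretized function. Those of corollary 3 contain every minimizer of the continuous one. In both cases the intervals may be wide.

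### 3.2. High precision

Our main result involves two running times:

$$T_1=(m\Lambda R/p)^{1+o(1)}\,(b+L)^{O(1)},\qquad T_2=(mLb/p)^{O(1)}.$$

The first is almost linear in $m$, but $\Lambda$ grows exponentially with the strongest coupling. The second is polynomial in the magnitude of all weights.

**Theorem 4.** *For each $T\in\{T_1,T_2\}$ there are deterministic algorithms with the following guarantees, for every attractive model and every $p\in(0,1]$.*

*(a) There is a shift $t^*\in[0,p]$ for which $\mathcal X(t^*)$ is a single point $x$. Given $p$ and any integer $b\ge1$, the first algorithm computes $t^*$ and all $\lambda(x_i)$ to within $2^{-b}$ in time $T$.*

*(b) For all $t\in[0,1]$ outside a set of measure at most $p$, the set $\mathcal X(t)$ is a single point $x$. Given such a $t$ and any integer $b\ge1$, the second algorithm computes all $\lambda(x_i)$ to within $2^{-b}$ in time $T$. This algorithm does not need to know $p$. For every $t\in[0,1]$, exceptional or not, it maintains intervals that contain all of $\mathcal X(t)$.*

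Neither $t^*$ nor the exceptional set depends on $b$. An additive error in $\lambda(x_i)$ is a relative error in both $x_i$ and $1-x_i$. By (2) and (4), evaluating the free energy at the output gives the Bethe log partition function of the shifted model to within $O(nR2^{-b})$.

Some exceptional shifts are unavoidable in (b). At a first-order phase transition $\mathcal X(t)$ contains distinct points, so intervals that contain it cannot shrink to zero.

Both algorithms, described in appendix B, repeat the following step.

**Lemma 5.** *Let the model be attractive, $h\le1$ and $|t|\le2$. Let $B$ be an $h$-box on which all $|\lambda(\alpha_i)|\le L+3$. Suppose it has $K_i$ mesh points in coordinate $i$, and put $N=\sum_id_iK_i$. For each $\kappa\in\{\Lambda,d\}$ one can compute $y\in B_h$ such that every $x\in\mathcal X(t')\cap B$ satisfies*

$$\lambda(x)\le\lambda(y)+h\ \ \text{if }\ t'\le t-2\kappa h,\qquad \lambda(x)\ge\lambda(y)-h\ \ \text{if }\ t'\ge t+2\kappa h.$$

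*For $\kappa=\Lambda$ this takes time $N^{1+o(1)}(L+\log\frac1h)^{O(1)}$. For $\kappa=d$ it takes time $(N+L+\log\frac1h)^{O(1)}$.*

The lemma is proved in appendix C, using a discrete subroutine given in appendix D.

## 4. Comparison with earlier work

The table lists guarantees for attractive models, with $W=\max|\eta_{ij}|$.

| Method | Fields | Guarantee | Time for $b$ bits |
|---|---|---|---|
| Korč et al. (2012) | arbitrary | convergence as the mesh is refined | no explicit bound |
| Weller & Jebara (2014) | arbitrary | optimal value | $O(n^3m^3W^3\,8^b)$ |
| Koehler (2019) | one sign | global optimum | polynomial in $n$ and $b$ |
| Theorem 4 | arbitrary, after a shift of at most $p$ | optimal value and every marginal | $\min\{T_1,T_2\}$ |

Faster flow algorithms, and the second-derivative mesh of Weller and Jebara, improve the second row but leave it exponential in $b$. General methods for continuous submodular minimization (Bach, 2019; Axelrod et al., 2020) are also exponential in $b$. For bounded degrees and weights and fixed $p$, theorem 4 takes time $n^{1+o(1)}b^{O(1)}$.

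The earlier results need no shift. Theorem 4 gives no running time for a prescribed model whose field is exceptional. Part (b) is thus a smoothed bound in the sense of Spielman & Teng (2004), with a single random parameter.

Several ingredients have precedents.

- Refining a mesh by means of a proximity theorem follows Hochbaum & Shanthikumar (1990), whose objectives are convex.
- Bisection on a parameter is standard for parametric cuts. Our bound on the exceptional set is the Hardy–Littlewood covering argument.
- The case $\kappa=d$ of lemma 5 uses a convex upper bound of the kind found in double-loop methods (Yuille, 2002).
- The subroutine of appendix D follows the scheme of Axiotis et al. (2021), which repeatedly approximates residual functions by cuts. It stores flows as Ajanthan et al. (2017) do. Sparse approximations of submodular (Monge) matrices also appear in Gorbachev (2026).

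## 5. Conclusions and future work

We showed that discrete minimizers of the Bethe free energy bound the continuous global minimizers at nearby fields. After a small uniform shift, this gives the global Bethe marginals of any attractive model in time polynomial in the number of digits.

We do not know whether the dependence on $1/p$ can be made polylogarithmic while keeping the time polynomial in the other parameters. That would give the Bethe partition function of every attractive model in time polynomial in $m$, $L$ and $b$, with no shift. It would also be useful to remove the exponential dependence of $T_1$ on the couplings. Our results are theoretical, and we have not tested the algorithms with practical flow codes.

## Appendix A: Proofs of theorem 2 and corollary 3

Let $\lceil x\rceil$ and $\lfloor x\rfloor$ denote coordinatewise rounding up and down to $D_h$.

**Lemma 6.** *Let the model be attractive, $x\in\mathcal X(t')$, $y\in D_h^n$ and $z=y\vee\lceil x\rceil$. If $z\ne y$, then for every $t$*

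$$f^t(z)-f^t(y)<(\Lambda h-t+t')\sum_i(z_i-y_i).$$

*Proof.* We first bound (3). For a pairwise marginal $\mu$, put $u=\sqrt{\mu_{00}\mu_{11}}$ and $v=\sqrt{\mu_{01}\mu_{10}}$. Stationarity in $\xi$ gives $u/v=e^{-\eta_{ij}/2}$. The covariance is $u^2-v^2$. By Cauchy–Schwarz, the variance $(\mu_{00}+\mu_{01})(\mu_{11}+\mu_{10})$ is at least $(u+v)^2$, and so is the other variance. Hence $|\rho_{ij}|\le|u-v|/(u+v)=\tanh(|\eta_{ij}|/4)$, and (3) gives

$$\partial^2f/\partial\alpha_i^2\le\Lambda\,\lambda'(\alpha_i). \tag{6}$$

Write $F=f^{t'}$ and $S=\{i:x_i>y_i\}$. The set $S$ is nonempty, $z_i=\lceil x_i\rceil$ on $S$, and $z_i=y_i$ elsewhere.

For $i\in S$, let $x^{(i)}$ be $x$ with coordinate $i$ raised to $z_i$. The gradient of $F$ vanishes at $x$. By (6), $\partial F/\partial\alpha_i\le\Lambda h$ on the segment from $x$ to $x^{(i)}$. Therefore

$$F(x^{(i)})-F(x)\le\Lambda h(z_i-x_i)<\Lambda h(z_i-y_i).$$

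Let $x'$ be $x$ with all coordinates in $S$ raised, so that $x'\vee y=z$. Then

$$F(z)-F(y)\le F(x')-F(x'\wedge y)\le F(x')-F(x)\le\sum_{i\in S}\big[F(x^{(i)})-F(x)\big].$$

The first and last inequalities use submodularity, and the middle one uses global optimality of $x$. Subtracting $(t-t')\sum_i(z_i-y_i)$ gives the claim. □

*Proof of theorem 2.* Suppose $t'\le t-\Lambda h$. Since $x\in B$, the point $z=y\vee\lceil x\rceil$ lies in $B_h$. If $z\ne y$, lemma 6 contradicts the optimality of $y$. Hence $x\le y$. The other assertion follows in the same way with the order reversed. □

*Proof of corollary 3.* Order pairs by $(\alpha,\beta)\preceq(\alpha',\beta')$ if $\alpha\le\alpha'$ and $\beta\ge\beta'$. Denote meet and join by $\sqcap$ and $\sqcup$. The function $g$ is submodular in this order and symmetric in its two arguments, and $g(x,x)=2f(x)$.

Put $t=\Lambda h$ and let $P=(\alpha',\beta')$ minimize $g^t$ on the whole cube. Then $\bar P=(\beta',\alpha')$ minimizes $g^{-t}$, so (5) gives $\beta'\le\alpha'$. For any point $Y$,

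$$g(Y\sqcap P)-g(Y)\le g(P)-g(Y\sqcup P)\le-t\,\|(Y\sqcup P)-P\|_1,$$

and similarly $g(Y\sqcup\bar P)\le g(Y)$.

Take $Y=(x,x)$. Then $(Y\sqcap P)\sqcup\bar P=(x',x')$ with $x'=(x\wedge\alpha')\vee\beta'$. Hence

$$2f(x')\le2f(x)-t\,\|(Y\sqcup P)-P\|_1.$$

Since $x$ minimizes $f$, this forces $Y\preceq P$. Theorem 2 gives $P\preceq(\alpha,\beta)$. □

## Appendix B: Proof of theorem 4

We use lemma 5 with $\kappa=\Lambda$ for $T_1$ and with $\kappa=d$ for $T_2$. Define the *width* of a box $B=\prod_i[l_i,u_i]$ as

$$V(B)=\sum_id_i\big(\lambda(u_i)-\lambda(l_i)\big).$$

It bounds the range of each $\lambda(\alpha_i)$ on $B$. For an $h$-box, the size in lemma 5 is $N=V(B)/h+2m$.

**(a)** Round $p$ down to a power of two. We construct nested closed intervals $I_k$ of lengths $p_k$ and nested boxes $B_k$ such that

$$\mathcal X(t)\subseteq B_k\quad\text{for all }t\in I_k. \tag{7}$$

Let $w_k=p_k/(8(k+1)^2)$, and let $h_k$ be the largest power of two with $2\kappa h_k\le w_k$. The meshes $D_{h_k}$ are nested, and $B_k$ will be an $h_k$-box.

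Start with $I_0=[0,p]$. Choose $B_0$ so that its range of $\lambda(\alpha_i)$ contains $[-\eta_i,-\eta_i+R+1]$ and exceeds it by at most 1 at each end. Then (7) holds by (4), and $V(B_0)\le2m(R+3)$.

At stage $k$, apply lemma 5 to $B_k$ at the midpoint $t_k$ of $I_k$, obtaining $y$. By the lemma, both of the following pairs satisfy (7):

$$I_k\cap\{t\le t_k-w_k\},\qquad B_k\cap\{\lambda(\alpha)\le\lambda(y)+h_k\};$$

$$I_k\cap\{t\ge t_k+w_k\},\qquad B_k\cap\{\lambda(\alpha)\ge\lambda(y)-h_k\}.$$

Let $(I_{k+1},B_{k+1})$ be the pair whose box has smaller width, taking the first in case of a tie.

The lengths satisfy $p_{k+1}=\frac{p_k}2\big(1-\frac1{4(k+1)^2}\big)$. Since $\sum_{k\ge0}\frac1{4(k+1)^2}<\frac12$, we get $p2^{-k-1}\le p_k\le p2^{-k}$, and therefore

$$\frac{p\,2^{-k}}{64\kappa(k+1)^2}\le h_k\le\frac{2^{-k}}{16(k+1)^2}.$$

The widths of the two candidate boxes add up to at most $V(B_k)+4mh_k$. Hence

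$$2^{k+1}V(B_{k+1})\le2^kV(B_k)+\frac m{4(k+1)^2},$$

which gives $V(B_k)\le2m(R+4)2^{-k}$. Stage $k$ therefore has size $N=O(m\kappa R(k+1)^2/p)$.

The intervals shrink to a point $t^*$. By (7), $\mathcal X(t^*)$ lies in every $B_k$, so it is a single point. After $O(b+\log(mR))$ stages, both $p_k$ and $V(B_k)$ are at most $2^{-b}$. Summing the costs in lemma 5 gives $T_1$ for $\kappa=\Lambda$. For $\kappa=d$ it gives $T_2$, because $d\le m$ and $R\le L$.

**(b)** Choose any $x(t)\in\mathcal X(t)$ for each real $t$, and put $\Psi(t)=\sum_id_i\lambda(x_i(t))$. By (5), $\Psi$ is nondecreasing. By (4), $\Psi(2)-\Psi(-1)\le2m(R+3)$.

Let $A=20m(R+3)/p$. Call $t\in[0,1]$ *exceptional* if

$$\Psi(t+r)-\Psi(t-r)>Ar\quad\text{for some }r\in(0,1].$$

By Vitali's covering lemma, there are countably many disjoint intervals $[t_j-r_j,t_j+r_j]$ with this property whose fivefold dilations cover all exceptional points. Disjointness and monotonicity give $A\sum_jr_j\le2m(R+3)$. The dilations thus have total length $10\sum_jr_j\le p$.

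We now describe the algorithm for a given $t$. Put $r_k=2^{-k}$ and $h_k=r_k/(8\kappa)$, so that $2\kappa h_k=r_k/4$. We maintain an $h_k$-box $B_k$ containing $\mathcal X(t')$ whenever $|t'-t|\le r_k$. By (4), we may start from the ranges $[t-\eta_i-1,\ t-\eta_i+R+1]$ for $\lambda(\alpha_i)$, enlarged by at most 1 at each end.

At stage $k$, apply lemma 5 at the shifts $t\pm\frac34r_k$, obtaining $y^\pm$. Set

$$B_{k+1}=B_k\cap\{\lambda(y^-)-h_k\le\lambda(\alpha)\le\lambda(y^+)+h_k\}.$$

By the lemma, $B_{k+1}$ contains $\mathcal X(t')$ whenever $|t'-t|\le r_k/2$. So the invariant holds for every $t$. We stop when $V(B_k)\le2^{-b}$.

The points $x(t\pm r_k)$ lie in $B_k$, so the lemma also gives

$$\lambda(y^+)\le\lambda(x(t+r_k))+h_k,\qquad\lambda(y^-)\ge\lambda(x(t-r_k))-h_k.$$

If $t$ is not exceptional, it follows that

$$V(B_{k+1})\le\Psi(t+r_k)-\Psi(t-r_k)+8mh_k\le(A+m)r_k.$$

Thus $\mathcal X(t)$ is a single point, every stage has size $N=O(m\kappa R/p)$, and $O(b+\log(mR/p))$ stages suffice. Lemma 5 gives the running times. □

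## Appendix C: Proof of lemma 5

Distinct mesh points in one coordinate of $B$ differ by at least $\gamma=he^{-L-3}/4$. In each case we specify a submodular function and show that any $y$ within $\gamma^2/4$ of its minimum over $B_h$ has the required property. We treat $t'\le t-2\kappa h$. The other assertion is symmetric.

**The case $\kappa=\Lambda$.** We use $f^t$. If $z=y\vee\lceil x\rceil\in B_h$ differs from $y$, lemma 6 gives $f^t(z)-f^t(y)<-h\gamma\le-\gamma^2$, a contradiction. So $x\le y$.

**The case $\kappa=d$.** The binary relative entropy is

$$\mathrm{KL}(a\|c)=\phi_1(a)-a\lambda(c)-\log(1-c).$$

It is submodular in $(a,c)$, and it is at least $2(a-c)^2$ by Pinsker's inequality. Define

$$J(\alpha,\beta)=f^t(\alpha)+d\sum_i\mathrm{KL}(\alpha_i\|\beta_i),\qquad G(\beta)=\min_{\alpha\in[0,1]^n}J(\alpha,\beta).$$

The function $J$ is submodular. Taking the meet and join of two inner minimizers shows that $G$ is submodular too. We use $G$.

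Let $\alpha$ attain $G(y)$. Put $c=\lfloor x\rfloor\in B_h$, $a=\alpha\wedge x$ and $e=y\wedge c$. Optimality of $x$ at shift $t'$ gives $f^t(x)-f^t(a)\le-2dh\sum_i(x_i-a_i)$. Hence

$$G(y\vee c)-G(y)\le J(\alpha\vee x,y\vee c)-J(\alpha,y)\le J(x,c)-J(a,e)\le-d\sum_i\Gamma_i,$$

where $\Gamma_i=2h(x_i-a_i)-\mathrm{KL}(x_i\|c_i)+\mathrm{KL}(a_i\|e_i)$.

Fix $i$ and drop the index. On $[c,x]$ the derivative of $\mathrm{KL}(\cdot\|c)$ lies in $[0,h]$. There are two cases.

- If $a\ge c$, then $\Gamma\ge\mathrm{KL}(a\|e)-\mathrm{KL}(a\|c)$. This difference is nondecreasing in $a$, so $\Gamma\ge\mathrm{KL}(c\|e)\ge2(c-e)^2$.
- If $a<c$, then $\mathrm{KL}(x\|c)\le h(x-c)$, so $\Gamma\ge2h(c-a)+2(a-e)^2$.

Thus $\Gamma\ge0$ always. If $e<c$, then $c-e\ge\gamma$ and $\Gamma\ge\gamma^2/2$. In the second case this holds because $c-a\ge\gamma/2$ or $a-e\ge\gamma/2$.

Near-optimality of $y$ therefore forces $e=c$ in every coordinate. So $y\ge\lfloor x\rfloor$, which gives $\lambda(x)\le\lambda(y)+h$.

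**Finite precision.** Each $f_{ij}$ is the value of a convex program in one variable. The value $G(\beta)$ is that of a convex program in $(\alpha,\xi)$ over the local polytope, because the coefficient $1-d_i+d$ of $\phi_1(\alpha_i)$ is positive. Each program can be solved to additive error $\nu$ in time polynomial in its dimension, $L$ and $\log(1/\nu)$ by the ellipsoid method (Grötschel et al., 1988).

Rounding may destroy submodularity, which we repair as follows. Index the labels by $k_i\in\{1,\dots,K_i\}$. Given a submodular function $H$, compute integers within 1 of $H/\nu$ by a fixed deterministic procedure. Then subtract $4k_ik_j$ for each pair of arguments of $H$. Rounding raises an adjacent mixed second difference by at most 4, and the subtraction lowers it by 4. The result is therefore submodular.

We apply this to each term of $f^t$, or to $G$ as a whole. In the original units the total error is at most $6N^2\nu$. For $\nu\le\gamma^2/(48N^2)$, an exact minimizer of the integer function is within $\gamma^2/4$ of the desired minimum. The integers have $O(L+\log(N/h))$ bits. We minimize by lemma 7 below when $\kappa=\Lambda$, and by general submodular minimization when $\kappa=d$. □

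## Appendix D: The discrete subroutine

Appendix B controls only $\sum_id_iK_i$, and a few nodes may carry most of the labels. We therefore need to avoid the quadratic size of the usual cut construction.

**Lemma 7.** *Let $F$ be a sum of unary terms and submodular pairwise terms on $(\mathcal V,\mathcal E)$, with $K_i$ labels at node $i$. Suppose all terms take integer values in $[-U,U]$, where $U\ge2$ is an integer, and put $N=\sum_id_iK_i$. Then $F$ can be minimized with $N\log^{O(1)}(NU)$ evaluations of terms and $N^{1+o(1)}\log^{O(1)}U$ further time.*

A *quadrant* is a set of label pairs $(a,c)$ of the form $\{a\ge a_0,\ c\le c_0\}$ or $\{a\le a_0,\ c\ge c_0\}$.

**Lemma 8.** *Let $r\ge0$ be a submodular $K\times K'$ matrix with a zero in every row and column, and let $\tau>0$. With $O(K+K')$ evaluations and operations one can find $O(K+K')$ quadrants such that the number $Q(a,c)$ of them containing $(a,c)$ satisfies $\tau Q\le r$ everywhere, and $Q\ge1$ wherever $r\ge2\tau$.*

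*Proof.* **Splitting $r$.** The zeros of $r$ are closed under $\wedge$ and $\vee$. Let $z(a)$ be the last zero column in row $a$, and $z'(c)$ the last zero row in column $c$. Both functions are nondecreasing and can be found by matrix searching. Put

$$r^+(a,c)=r(a,c)\,[c\le z(a)],\qquad r^-(a,c)=r(a,c)\,[a\le z'(c)].$$

If $c>z(a)$, the join of $(a,z(a))$ with a zero in column $c$ shows that $a\le z'(c)$. If both conditions hold, then $(a,c)$ is the meet of two zeros. So at each entry one of $r^\pm$ equals $r$ and the other vanishes. By symmetry it suffices to treat $r^+$.

For $c\le z(a)$ and $a<a'$, submodularity gives

$$r(a,c)+r(a',z(a))\le r(a',c). \tag{8}$$

Hence $r^+$ is nondecreasing in $a$. If $c\le z(a)$, taking a meet shows that column $c$ has a zero $(a_0,c)$ with $a_0\le a$. For $c'<c$, submodularity on $(a,c')$ and $(a_0,c)$ gives $r(a,c)\le r(a,c')$. Hence $r^+$ is nonincreasing in $c$.

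The matrix $r^+$ is also submodular. Consider $a<a'$ and $c<c'$. If $c'\le z(a)$, the required inequality is that for $r$. If $c>z(a)$ or $c'>z(a')$, it follows from monotonicity. Otherwise it follows from (8) and $r(a',c')\le r(a',z(a))$.

**Choosing the quadrants.** Set $c_0=0$. For $k=1,2,\dots$, let $a_k$ be the first row with $r^+(a_k,c_{k-1}+1)\ge2\tau$, and let $c_k$ be the last column with $r^+(a_k,c_k)\ge\tau$. Stop when $c_{k-1}=K'$ or no such row exists. Both sequences increase strictly, so a single scan finds them. Use the quadrants $\{a\ge a_k,\ c\le c_k\}$.

Suppose $r^+(a,c)\ge2\tau$, and take the largest $k$ with $c_{k-1}<c$. By monotonicity $a_k$ exists and $a_k\le a$. By the choice of $k$, $c\le c_k$. So $(a,c)$ is covered.

The quadrants containing a given $(a,c)$ have consecutive indices $k,\dots,k'$. For $k\le j<k'$, submodularity gives

$$r^+(a_{j+1},c_k)-r^+(a_j,c_k)\ge r^+(a_{j+1},c_j+1)-r^+(a_j,c_j+1)>\tau.$$

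Adding these to $r^+(a_k,c_k)\ge\tau$ yields $r^+(a,c)\ge r^+(a_{k'},c_k)\ge(k'-k+1)\tau$. □

*Proof of lemma 7.* Let $\ell$ be the least positive integer with $2^\ell>14\ell mU(n+m)$, and put $M=7\ell m$. Then $\ell=O(\log(NU))$. We maintain a representation

$$MF=C+r,\qquad r=\sum_ir_i+\sum_{(i,j)}r_{ij},$$

in which $C$ is a constant and all terms of $r$ are nonnegative integers. Each $r_{ij}$ differs from $MF_{ij}$ by two stored unary functions. Initially we add $MU$ to every term of $MF$. The constant $C$ will never decrease, so $r<2^\ell$ throughout. A round has three steps.

*Step 1: approximation.* Move the row minima, and then the column minima, of each $r_{ij}$ into the unary terms. Apply lemma 8 with $\tau=\ell2^k$ for $k=0,\dots,\ell-1$, obtaining counts $Q_k$. The function $\tilde r_{ij}=\sum_k2^kQ_k$ satisfies

$$\tilde r_{ij}\le r_{ij}\le4\ell\,\tilde r_{ij}+2\ell. \tag{9}$$

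The first inequality holds because each summand is at most $r_{ij}/\ell$. For the second, at an entry with $r_{ij}\ge2\ell$, use the largest $k$ with $2\ell2^k\le r_{ij}$.

*Step 2: maximum flow.* For each node $i$ create vertices $v_{i,1},\dots,v_{i,K_i+1}$, identifying the first with the source and the last with the sink. Give the arc $v_{i,a}\to v_{i,a+1}$ capacity $r_i(a)$, and give its reverse capacity $2^\ell$. For each quadrant $\{x_i\ge a,\ x_j\le c\}$ at scale $k$, add an arc $v_{i,a}\to v_{j,c+1}$ of capacity $2^k$. Do the same with $i$ and $j$ exchanged. There are $O(N\ell)$ arcs.

A labeling $x$ defines the cut with source side $S_x=\{v_{i,a}:a\le x_i\}$. Its capacity is $\sum_ir_i(x_i)+\sum_{(i,j)}\tilde r_{ij}(x_i,x_j)<2^\ell$. Every other cut contains a reverse arc. Compute an integral maximum flow $\psi$, of value $\omega$, and a labeling $\hat x$ giving a minimum cut. By (9),

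$$\min r\le r(\hat x)\le4\ell\omega+2\ell m. \tag{10}$$

If $\omega\le m$, then $M(F(\hat x)-\min F)\le r(\hat x)<M$. So $\hat x$ is optimal, and we stop.

*Step 3: reparametrization.* From each term of $r$ subtract

$$\sum_{(u,v)}\psi(u,v)\big([u\in S_x]-[v\in S_x]\big),$$

where the sum is over the arcs created for that term. This expression is a sum of unary functions of $x$, computable by prefix sums. It is at most the capacity of those of the term's arcs that leave $S_x$, so the term stays nonnegative by (9). By flow conservation, the subtracted expressions add up to $\omega$ for every $x$. We increase $C$ by $\omega$.

When $\omega>m$, inequality (10) gives $\min r\le6\ell\omega$. Such a round multiplies the integer $\min r$ by at most $1-1/(6\ell)$, so there are $O(\ell^2)$ rounds. Each uses $O(N\ell)$ evaluations and one maximum flow, and all stored numbers have $O(\log(NU))$ bits. □

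## References

Aggarwal, A., Klawe, M., Moran, S., Shor, P., and Wilber, R. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208, 1987.

Ajanthan, T., Hartley, R., and Salzmann, M. Memory efficient max flow for multi-label submodular MRFs. arXiv:1702.05888, 2017.

Axelrod, B., Liu, Y. P., and Sidford, A. Near-optimal approximate discrete and continuous submodular function minimization. In *SODA*, 2020.

Axiotis, K., Karczmarz, A., Mukherjee, A., Sankowski, P., and Vladu, A. Decomposable submodular function minimization via maximum flow. In *ICML*, 2021.

Bach, F. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 175:419–459, 2019.

van den Brand, J., Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., Sachdeva, S., and Sidford, A. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*, 2023.

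Gorbachev, E. Edit distance approximation: subquadratic factor three and Monge approximation schemes. arXiv:2610.01311, 2026.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Hochbaum, D. S. and Shanthikumar, J. G. Convex separable optimization is not much harder than linear optimization. *JACM*, 37(4):843–862, 1990.

Ishikawa, H. Exact optimization for Markov random fields with convex priors. *PAMI*, 25(10):1333–1336, 2003.

Koehler, F. Fast convergence of belief propagation to global optima: beyond correlation decay. In *NeurIPS*, 2019.

Kohli, P., Shekhovtsov, A., Rother, C., Kolmogorov, V., and Torr, P. On partial optimality in multi-label MRFs. In *ICML*, 2008.

Korč, F., Kolmogorov, V., and Lampert, C. H. Approximating marginals using discrete energy minimization. Technical Report IST-2012-0003, IST Austria, 2012.

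Ruozzi, N. and Jebara, T. Making pairwise binary graphical models attractive. In *NIPS*, 2014.

Schlesinger, D. and Flach, B. Transforming an arbitrary minsum problem into a binary one. Technical Report TUD-FI06-01, TU Dresden, 2006.

Schrijver, A. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory B*, 80(2):346–355, 2000.

Spielman, D. A. and Teng, S.-H. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *JACM*, 51(3):385–463, 2004.

Topkis, D. M. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

Weller, A. and Jebara, T. Bethe bounds and approximating the global optimum. In *AISTATS*, 2013.

Weller, A. and Jebara, T. Approximating the Bethe partition function. arXiv:1401.0044, 2014.

Welling, M. and Teh, Y. W. Belief optimization for binary networks: a stable alternative to loopy belief propagation. In *UAI*, 2001.

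Yedidia, J. S., Freeman, W. T., and Weiss, Y. Generalized belief propagation. In *NIPS*, 2000.

Yuille, A. CCCP algorithms to minimize the Bethe and Kikuchi free energies: convergent alternatives to belief propagation. *Neural Computation*, 14:1691–1722, 2002.
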